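\documentclass[a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mm}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Local Entropy Is Global Entropy Modulo a Subspace:\\
The Structure of Convex Constraints in Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

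\begin{document}
\maketitle

\begin{abstract}
\noindent
The minimax in-sample risk of Gaussian linear regression over a convex body is governed by local entropy. We determine what a convex set of small local entropy looks like. If its local entropy at scale $\eps$ is $D$, then it lies within distance $4\eps$ of $e^{O(D)}$ translates of a single linear subspace of dimension $O(D)$. Once this subspace is projected out, the global entropy at scale $t\eps$ is $O(D\,t^{-2}\log^7t)$, which is optimal up to the power of the logarithm. All constants are absolute. It follows that, for every convex body and every design, the minimax rate is given by a global entropy formula. The rate is attained by ordinary least squares on one subspace together with a nearest-neighbour rule on its complement. We also determine the minimax in-sample rate of every convex body under Gaussian design.
\end{abstract}

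\section{Introduction}

Risk bounds in regression are of two kinds. \emph{Global} bounds measure the whole model, for instance by its covering numbers or its Gaussian width. They behave well under sums and linear maps, but they are often loose. \emph{Local} bounds measure only small neighbourhoods in the model, and they are sharp far more often. Under convex constraints, local Gaussian width controls the least squares estimator (LSE) \cite{Cha14,Bel18} and, as Wegel, Kur and Rebeschini \cite{WKR25} showed, early-stopped mirror descent. The benchmark for both procedures is the minimax risk, which is determined by local entropy \cite{LeC73,Bir83,Ney23}.

The textbook reason to localize is a parametric model. A $k$-dimensional ball of radius $R$ has entropy about $k\log(R/\eps)$ at scale $\eps$, while its local entropy is about $k$. Is this the only reason? A convex set could conceivably have the covering numbers of a $k$-dimensional ball over many scales without being close to any linear space of comparable dimension. We prove that this does not happen. For convex sets, everything that is gained by localizing entropy is also gained by discarding one linear subspace.

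We work in the setting of \cite{WKR25}. The data are a design matrix $\X\in\RR^{n\times d}$ and responses
\[
 y=\X\alpha^\star+\xi,\qquad \xi\sim\mathcal N(0,\I_n),
\]
where $\alpha^\star$ belongs to a known convex body $K\subset\RR^d$. The in-sample risk is $\mathcal R(\widehat\alpha)=\frac1n\norm{\X(\widehat\alpha-\alpha^\star)}^2$. For $T\subset\RR^n$ put
\[
 \mm(T):=\inf_{\widehat\theta}\sup_{\theta\in T}\EE\norm{\widehat\theta(\theta+\xi)-\theta}^2 .
\]
The minimax in-sample risk equals $\mm(\X K)/n$. We therefore state our results for an arbitrary nonempty compact convex set $T$, which covers all bodies and all designs.

\paragraph{Notation.}
The Euclidean norm is $\norm{\cdot}$ and its closed unit ball is $B$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and
\[
 T/V:=\Pi_{V^\perp}T .
\]
The (global) entropy $H(T,r)$ is the logarithm of the least number of closed balls of radius $r$, with arbitrary centres, that cover $T$; we set $H(\emptyset,r)=0$. The Gaussian width is $w(T)=\EE\sup_{\theta\in T}\inner{\xi}{\theta}$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless a subscript says otherwise.

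\subsection{Local Entropy and the Minimax Risk}

\begin{definition}
The \emph{local entropy} of a bounded set $T\subset\RR^n$ at scale $\eps>0$ is
\[
 D(T,\eps):=\sup_{x\in\RR^n}H\big(T\cap(x+2\eps B),\,\eps\big).
\]
\end{definition}

This is a version of Le Cam's metric dimension. For convex $T$ it is non-increasing in $\eps$. Using packings in place of coverings, Neykov \cite{Ney23} proved that the minimax risk of any bounded convex set is found by balancing local entropy against $\eps^2$. Yang and Barron \cite{YB99} showed that global entropy may be used instead under a richness condition, which asks the entropy to grow by a constant factor when the scale shrinks by a constant factor. Parametric models violate this condition.

There are two evident ways for a set to have small local entropy: it can have small dimension, or small global entropy. They can be combined. For every set $T$ and every subspace $V$,
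\begin{equation}\label{eq:easy}
 D(T,2r)\le 3\dim V+H(T/V,r),
\end{equation}
because a ball of radius $4r$ in $V$ is covered by $9^{\dim V}$ balls of radius $r$. Our main result reverses \eqref{eq:easy} for convex sets.

\subsection{Overview of Contributions}

\begin{itemize}
\item We prove a structure theorem for convex sets of given local entropy (Theorem~\ref{thm:main}). It needs no symmetry and no regularity of the entropy, and the ambient dimension does not appear in it.
\item We deduce a formula for the minimax risk of every convex set in terms of dimension and global entropy, and a simple estimator that attains it (Theorem~\ref{thm:minimax}). Up to logarithms, global Gaussian width can replace entropy (Corollary~\ref{cor:width}).
\item We show that the decay in Theorem~\ref{thm:main} is essentially sharp (Proposition~\ref{prop:sharp}). We also extend the Gaussian-design rate of \cite{WKR25} from $\ell_p$-balls to all convex bodies (Theorem~\ref{thm:gaussian}).
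\end{itemize}

\section{Related Work}

\paragraph{Minimax rates under convex constraints.}
Local entropy goes back to Le Cam \cite{LeC73} and Birg\'e \cite{Bir83}. It gives exact rates for convex classes in the sequence model \cite{Ney23} and in density estimation \cite{SN22}, by estimators that descend through packings at many scales. The LSE can be suboptimal \cite{Cha14,PN24}, and \cite[Corollary 2]{WKR25} gives a condition in terms of local entropy under which early-stopped mirror descent is optimal. These works take local entropy as given and do not describe the sets for which it is small. The closest estimator to ours is that of Zhang \cite{Zha13}. It combines a projection, chosen through Kolmogorov widths, with a nearest-point rule, and is minimax up to a logarithmic factor over $\ell_q$-hulls with $q\le1$.

\paragraph{Entropy and linear structure.}
Pisier's regular version of Milman's ellipsoid \cite{Pis89} approximates any symmetric convex body by an ellipsoid, at an entropy cost proportional to the ambient dimension. We use it only after reducing that dimension. Milman and Pisier \cite{MP87} bounded Gaussian width by the volumes of projections, which ties entropy to linear structure when entropy grows more slowly than $\eps^{-2}$ at all scales. Our hypothesis concerns one scale and gives no control at finer scales. Convex hulls of nets were studied by Milman and Szarek \cite{MS00} in connection with the duality of entropy. Artstein, Milman and Szarek \cite{AMS04} multiplied packings at different scales by taking convex combinations, a device that we adapt in Lemma~\ref{lem:contraction}. In form, Theorem~\ref{thm:main} resembles the polynomial Freiman--Ruzsa theorem \cite{GGMT25}: a set with doubling constant $e^D$ is covered by $e^{O(D)}$ cosets. The setting and the proofs are different.

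\section{Main Results}

\subsection{A Structure Theorem for Convex Sets}

\begin{theorem}\label{thm:main}
Let $T\subset\RR^n$ be compact and convex, let $\eps>0$, and put $D=D(T,\eps)$. There is a linear subspace $V$ with $\dim V\le CD$ such that
\begin{equation}\label{eq:main}
 H(T/V,\,t\eps)\le CD\,\frac{\log^7t}{t^2}\qquad\text{for all }t\ge4 .
\end{equation}
In particular, $T\subset V+S+4\eps B$ for a set $S$ with $\log|S|\lesssim D$.
\end{theorem}

Section~\ref{sec:outline} explains the argument, and Appendix~\ref{app:main} completes it. Together with \eqref{eq:easy}, the theorem gives, at every scale $r$,
\[
 D(T,2r)\;\lesssim\;\min_V\big\{\dim V+H(T/V,r)\big\}\;\lesssim\;D(T,r/4).
\]

\begin{remark}\label{rem:convex}
Convexity cannot be dropped. The set $T=\{4^je_j:1\le j\le n\}$ has local entropy at most $\log2$ at every scale. Now, if $m$ orthonormal vectors lie within distance $1/2$ of a subspace, that subspace has dimension at least $3m/4$, as one sees by summing the squared norms of their projections. Apply this to the span of $V$ and the centres of a cover of $T/V$. For fixed $r$, it shows that $\min_V\{\dim V+H(T/V,r)\}\to\infty$ as $n\to\infty$.
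\end{remark}

\begin{remark}
For a compact convex subset of a Hilbert space, apply the theorem to the convex hull of a finite $\eps$-net inside the set. This gives \eqref{eq:main} for $t\ge5$.
\end{remark}

For a subspace $V$ and a finite set $S\subset V^\perp$, least squares over $V+S$ takes the form
\[
 \widehat\theta_{V,S}:=\Pi_Vy+\argmin_{s\in S}\norm{\Pi_{V^\perp}y-s}.
\]
These estimators suffice for every convex problem.

\begin{theorem}\label{thm:minimax}
For every compact convex $T\subset\RR^n$,
\begin{equation}\label{eq:minimax}
 \mm(T)\asymp\inf_{V,\;r>0}\big\{\dim V+H(T/V,r)+r^2\big\}.
\end{equation}
Moreover, there is a subspace $V$ with $\dim V\lesssim\mm(T)$, and for every $t\ge4$ a set $S_t\subset V^\perp$, such that
\[
 \log|S_t|\lesssim\mm(T)\,\frac{\log^7t}{t^2}
 \qquad\text{and}\qquad
 \sup_{\theta\in T}\EE\norm{\widehat\theta_{V,S_t}-\theta}^2\lesssim t^2\,\mm(T).
\]
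\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The choice $V=\{0\}$ in \eqref{eq:minimax} is the bound of Yang and Barron, so one projection replaces their richness condition. With $t=4$ the estimator is minimax rate optimal. Larger $t$ trades risk for size: the logarithm of the number of candidates falls by nearly the factor by which the risk bound grows.

\subsection{A Few Consequences}

The following corollaries are proved in Appendix~\ref{app:cor}.

\paragraph{Linear maps and sums.}
A decomposition $T\subset V+S+rB$ passes to linear images and to Minkowski sums. The minimax risk therefore obeys rules like those for Gaussian width.

\begin{corollary}\label{cor:calculus}
Let $T,T_1,\dots,T_m$ be compact and convex, and let $A$ be a linear map of operator norm at most one. Then, with constants independent of $m$,
\[
 \mm(AT)\lesssim\mm(T),\qquad
 \sqrt{\mm(T_1+\dots+T_m)}\lesssim\sum_{i=1}^m\sqrt{\mm(T_i)} .
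\]
In particular $\mm(T-T)\asymp\mm(T)$, and $\X_1^\top\X_1\preceq\X_2^\top\X_2$ implies $\mm(\X_1K)\lesssim\mm(\X_2K)$.
\end{corollary}

\paragraph{Global Gaussian width.}
Three bounds on $\mm(T)$ need no localization: the dimension of $T$, its Gaussian width, and its squared radius. The first two appear in \cite{WKR25} as bounds on the stationary radius. Each can be very loose. Applied to the three parts of a suitable decomposition, they are always nearly sharp.

\begin{corollary}\label{cor:width}
For every compact convex $T$,
\[
 \mm(T)\lesssim\inf\big\{\dim V+w(U)+r^2:\ T\subset V+U+rB\big\}
 \lesssim\mm(T)\log^{9/2}\big(2+\mm(T)\big),
\]
where the infimum is over subspaces $V$, bounded sets $U$ and $r>0$.
\end{corollary}

\paragraph{Parametric subproblems.}
Unless local entropy falls almost quadratically as the scale grows, it is accounted for by a Euclidean ball.

\begin{corollary}\label{cor:ball}
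Let $T$ be compact and convex and let $t\ge16$. Suppose that $D(T,t\eps)>C\,D(T,\eps)\,t^{-2}\log^7t$, with $C$ a sufficiently large absolute constant. Then there is a subspace $F$ with $\dim F\ge D(T,t\eps)/12$ such that $\Pi_F(T-T)\supset c\,\eps t^{-3}(B\cap F)$.
\end{corollary}

Suppose that this happens at a scale where $D(T,\eps)\asymp\eps^2$. By Corollary~\ref{cor:calculus}, the ball alone then proves the sharp minimax lower bound, up to a constant that depends on $t$.

\subsection{Proof Outline of Theorem \ref{thm:main}}\label{sec:outline}

Projecting a set can bring distant points together, and so create local entropy. The first ingredient shows that this effect is bounded for convex sets. It also lets us assume that the set is symmetric.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $T$ be compact and convex. Let $A$ be a linear map with $\norm{Ax}\le2\eps$ for all $x\in(T-T)\cap2\eps B$. Then $D(AT,4\eps)\le5D(T,\eps)$.
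\end{lemma}

The second ingredient is the source of linear structure.

\begin{lemma}[Linearization]\label{lem:linear}
Let $L=-L$ be compact and convex, and let $0<r\le t\le R$. Suppose that $H(L,r)\le a$ and $H(L,t)\le b$. There is a subspace $W$ with $\dim W\le48a$ and
\[
 H(L/W,8t)\le H(L,R)+C\log^2\Big(\frac{2R}{r}\Big)\,\frac{r^2a+rR\sqrt{ab}}{t^2}.
\]
\end{lemma}

To prove it, we fit pure Gaussian noise by least squares over the convex hull of a net. Averages of net points lie in $L$, so they can be rounded to few values. This forces the fit to be small and the residual to be almost orthogonal to the net. Replacing the fit by its linear part costs only a logarithm. The subspace $W$ consists of the directions in which this linear map is close to the identity.

Repeated use of Lemma~\ref{lem:linear} lowers the scale above which the projected set has small entropy. Each halving of the scale costs $O(D)$ dimensions, so going from $s\eps$ down to $O(\eps)$ costs $O(D\log s)$. That is too much. Pisier's ellipsoid then prunes the subspace back to dimension $O(D)$, while raising the scale only to $O(\eps\log^2s)$. Repeating this cycle brings $s$ down to a constant and proves \eqref{eq:main} with decay $1/t$. A final use of Lemma~\ref{lem:linear} improves the decay.

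\section{Applications}

\subsection{\texorpdfstring{$\ell_1$}{l1}-norm}

The $\ell_1$-ball shows that $\log^7t$ in \eqref{eq:main} cannot be replaced by $o(\log t)$. In particular, the exponent $2$ is optimal.

\begin{proposition}\label{prop:sharp}
For every $C_0$ there is an integer $\lambda$ with the following property. Let $k\ge64$, $T=\sqrt k\,B_1^{\lambda k}$, $D=D(T,1)$ and $t=\sqrt k/2$. Every subspace $V$ with $\dim V\le C_0D$ satisfies $H(T/V,t)\gtrsim_{C_0}D\,t^{-2}\log t$.
\end{proposition}

We prove this in Appendix~\ref{app:sharp}. In this example $T/V$ has radius at least of order $\sqrt D$ for every admissible $V$. Hence Theorem~\ref{thm:main} does not follow by bounding a Kolmogorov width and adding up local entropies over the remaining scales, which would give only $D\log D$.

\subsection{Gaussian Design}

For a convex body $K\subset\RR^d$, define
\[
 \rho_n(K):=\inf\big\{r>0:\ w\big((K-K)\cap rB\big)\le4\sqrt n\,r\big\}.
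\]

\begin{theorem}\label{thm:gaussian}
Let $\X\in\RR^{n\times d}$ have independent standard Gaussian entries. For every convex body $K$, with probability at least $1-Ce^{-cn}$ over $\X$,
\[
 \inf_{\widehat\alpha}\sup_{\alpha^\star\in K}\EE_\xi\,\mathcal R(\widehat\alpha)
 \asymp1\wedge\Big(\frac{\mm(\sqrt nK)}{n}+\rho_n(K)^2\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:gaussian}. The first term is the risk under orthogonal design. The second arises because a random matrix turns the fine structure of $K$ into a Euclidean ball.

As an example, let $K=B_p^d$ with $p\in(1,2)$, $1/p+1/q=1$ and $d>32n$. From $w(K)\lesssim\sqrt q\,d^{1/q}$ and $K\supset d^{1/q-1/2}B$ we get $\rho_n(K)^2\asymp_pd^{2/q}/n$. With the sequence-model rate of \cite{DJ94}, the minimax rate becomes
\[
 1\wedge\Big(\Big(\frac{\log d}{n}\Big)^{1-p/2}+\frac{d^{2/q}}{n}\Big),
\]
up to constants depending on $p$. This rate was obtained in \cite[Theorem 3]{WKR25} in the range $n(\log d)^{c_0}\le d\le n^{q/2}$.

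\section{Discussion}

At a given resolution, every convex model is contained in the sum of a linear space, a finite set and an error of the size of the resolution. Neither of the first two parts is statistically harder than the model itself. In particular, whenever the global entropy bound is loose for a convex class, the loss is due to a parametric component.

Our proof establishes that the subspace exists. It does not give an efficient way to find it, and we make no claim about the risk of the LSE or of mirror descent. The optimal power of the logarithm in \eqref{eq:main} lies between $1$ and $7$, and we have not determined it. Finally, Lemma~\ref{lem:linear} relies on Euclidean geometry. It would be interesting to know which other norms admit an analogue of Theorem~\ref{thm:main}.

\appendix
\section{Proofs}

\subsection{Preliminaries}

\paragraph{Covering numbers.}
A set is \emph{$r$-separated} if its pairwise distances exceed $r$. Let $M(U,r)$ be the largest size of an $r$-separated subset of $U$. We use the following facts without comment:
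\begin{gather*}
 H(U,r)\le\log M(U,r)\le H(U,r/2),\\
 H(U+U',r+r')\le H(U,r)+H(U',r'),\\
 H\big(U/(V+W),r\big)\le H\big((U/V)/W,r\big)\le H(U/V,r).
\end{gather*}
A homothety with ratio in $(0,1]$ and centre in a convex set $T$ maps $T$ into itself. Hence $D(T,\cdot)$ is non-increasing. Halving radii repeatedly gives, for $U\subset T$ and $R\ge r$,
\begin{equation}\label{eq:doubling}
 H(U,r)\le H(U,R)+D(T,r)\,\lceil\log_2(R/r)\rceil .
\end{equation}

\paragraph{Gaussian estimates.}
For a finite set $S$ and $z\sim\mathcal N(0,\sigma^2\I)$,
\begin{equation}\label{eq:max}
\begin{aligned}
 \EE\max_{x\in S}\big(\inner zx-\tfrac14\norm x^2\big)&\le2\sigma^2\log|S|,\\
 \EE\max_{x\in S}\inner zx&\le\sigma\sqrt{2\log|S|}\,\max_{x\in S}\norm x .
\end{aligned}
\end{equation}
The first bound follows from Jensen's inequality, since each $\exp\{(\inner zx-\norm x^2/4)/(2\sigma^2)\}$ has mean one. The second is standard. We also use the inequalities of Sudakov and Dudley,
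\[
 r\sqrt{H(U,r)}\lesssim w(U)\lesssim\int_0^\infty\sqrt{H(U,v)}\,dv,
\]
and the Sudakov--Fernique inequality: if $A,A'$ are linear and $\norm{Ax}\le\norm{A'x}$ for all $x$, then $w(AU)\le w(A'U)$. See \cite[Chapters 7 and 8]{Ver18}.

\paragraph{Pisier's ellipsoid.}
Let $N(Q,E)$ be the least number of translates of $E$ that cover $Q$. The following is \cite[Theorem 7.13 and its corollaries]{Pis89}, with exponent $\alpha=1$. There is an absolute constant $C_P\ge1$ such that every symmetric compact convex set $Q$ of dimension at most $k$ has a centred ellipsoid $E$ in its span with
\begin{equation}\label{eq:pisier}
 \log N(Q,uE)\le C_Pk/u,\qquad \log N(E,uQ)\le C_Pk/u\qquad\text{for all }u\ge1 .
\end{equation}
Moreover, for every $1\le j\le\dim Q$ there is a subspace $F_0$ with
\begin{equation}\label{eq:pisier2}
 \dim F_0<j,\qquad E\subset C_P(k/j)\,Q+F_0 .
\end{equation}
Only Corollary~\ref{cor:ball} uses \eqref{eq:pisier2}.

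\subsection{Proof of Lemma \ref{lem:contraction}}

Fix a ball of radius $8\eps$ that meets $AT$, and let $T'$ be the set of points of $T$ that $A$ maps into it. This set is convex. Let $\theta_1,\dots,\theta_J\in T'$ have $4\eps$-separated images. It suffices to prove $\log J\le5D(T,\eps)$.

The sets $T_i=\frac9{10}\theta_i+\frac1{10}T'$ lie in $T'$. For $u\in T_i$ and $v\in T_j$ with $i\ne j$,
\[
 \norm{A(u-v)}>\tfrac9{10}\cdot4\eps-\tfrac1{10}\cdot16\eps=2\eps ,
\]
so $\norm{u-v}>2\eps$ by the assumption on $A$. Each $T_i$ contains a $2\eps$-separated set of size $M(T',20\eps)$, and the union of these sets is again $2\eps$-separated. With \eqref{eq:doubling} we obtain
\[
 \log J+\log M(T',20\eps)\le\log M(T',2\eps)\le H(T',\eps)\le H(T',20\eps)+5D(T,\eps).
\]
Since $H(T',20\eps)\le\log M(T',20\eps)<\infty$, the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:linear}}

If $H(L,t)=0$, take $W=\{0\}$. Otherwise, replacing $b$ by $a\wedge b$, we may assume $\log2\le b\le a$. Let $Z$ be the union of a maximal $2t$-separated subset of $L\cap RB$ and its negative. Then
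\[
 |Z|\le2e^b\le e^{2b},\qquad L\cap RB\subset Z+2tB .
\]
The function $\norm u_Z:=\max_{x\in Z}\inner ux$ is a seminorm, and $\norm u_Z\le R\norm u$. Set
\[
 \rho^2:=r^2+rR\sqrt{b/a},\qquad \sigma:=\rho/\sqrt a,\qquad \ell:=\lceil R^2/\rho^2\rceil .
\]
Since $\rho^2\le2R^2$, we have $\ell\le2R^2/\rho^2$.

\paragraph{Step 1: least squares on noise.}
Let $z=\sigma g$ with $g\sim\mathcal N(0,\I)$, and put $q_z(x)=\inner zx-\frac12\norm x^2$. We claim that
\begin{equation}\label{eq:offset}
 \EE\max_{x\in\conv Z}q_z(x)\le6\rho^2 .
\end{equation}
We use Maurey's sampling argument \cite{Pis81}. Let $Z_\ell$ be the set of averages of $\ell$ points of $Z$, with repetition allowed. Then $|Z_\ell|\le e^{2b\ell}$, and $Z_\ell\subset L$ by convexity. Fix $z$ and $x\in\conv Z$, and let $\bar x$ be the average of $\ell$ independent random points of $Z$ with mean $x$. The mean of $q_z(\bar x)$ is at least $q_z(x)-R^2/(2\ell)$. Hence
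\[
 \max_{\conv Z}q_z\le\max_{Z_\ell}q_z+\rho^2/2 .
\]
Cover $L$ by at most $e^a$ balls of radius $r$. For $x\in Z_\ell$, let $c(x)$ be the centre of a ball containing $x$. From $\norm{c(x)}^2\le2\norm x^2+2r^2$ we get
\[
 q_z(x)\le\Big(\inner z{c(x)}-\tfrac14\norm{c(x)}^2\Big)+\inner z{x-c(x)}+r^2/2 .
\]
By \eqref{eq:max}, the maximum of the first term has mean at most $2\sigma^2a=2\rho^2$. The maximum of the second has mean at most
\[
 \sigma r\sqrt{4b\ell}\le\sqrt8\,rR\sqrt{b/a}\le3\rho^2 .
\]
As $r\le\rho$, this proves \eqref{eq:offset}.

The maximizer of $q_z$ over $\conv Z$ is the metric projection $\pi(z)$ of $z$ onto $\conv Z$. Its optimality condition gives $\norm{z-\pi(z)}_Z=\inner{z-\pi(z)}{\pi(z)}$, and therefore
\[
 q_z(\pi(z))=\norm{z-\pi(z)}_Z+\tfrac12\norm{\pi(z)}^2 .
\]
For $f(g):=\pi(\sigma g)/\sigma$, inequality \eqref{eq:offset} now yields
\begin{equation}\label{eq:f}
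 \EE\norm{g-f(g)}_Z\le6\rho\sqrt a,\qquad \EE\norm{f(g)}^2\le12a .
\end{equation}

\paragraph{Step 2: passing to the linear part.}
This step follows the proof of Pisier's bound on the $K$-convexity constant \cite[Chapter 2]{Pis89}. Let $f=\sum_{j\ge0}f_j$ be the Hermite expansion of $f$, grouped by degree. Then $f_1(g)=Gg$ for a matrix $G$, and $\norm G_{\mathrm F}^2\le12a$ by \eqref{eq:f}. For $s\in[-1,1]$, consider the Ornstein--Uhlenbeck operator
\[
 P_s\phi(g)=\EE_{g'}\,\phi\big(sg+\sqrt{1-s^2}\,g'\big),
\]
where $g'$ is an independent copy of $g$. It multiplies the component of degree $j$ by $s^j$. By Jensen's inequality, $\EE\norm{P_s\phi}_Z\le\EE\norm\phi_Z$.

Let $m=\lceil\log_2(2R/r)\rceil$. Bernstein's inequality states that $|p'(0)|\le m\max_{[-1,1]}|p|$ for polynomials $p$ of degree at most $m$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $m$, with $\int p\,d\nu=p'(0)$ for all such $p$. Define $P=2\int P_{s/2}\,d\nu(s)$. This operator fixes degree one and annihilates all other degrees up to $m$. It multiplies each higher degree by a number of absolute value at most $m2^{-m}$. Writing $\mathrm{id}$ for the map $g\mapsto g$, we have
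\[
 \mathrm{id}-f_1=P(\mathrm{id}-f)+(Pf-f_1).
\]
By \eqref{eq:f}, orthogonality of the $f_j$, and $R2^{-m}\le\rho/2$,
\begin{equation}\label{eq:lin}
 \EE\norm{g-Gg}_Z\le2m\cdot6\rho\sqrt a+R\,m2^{-m}\sqrt{12a}\le14\,m\rho\sqrt a .
\end{equation}
The left side equals $w\big((\I-G^\top)Z\big)$.

\paragraph{Step 3: the subspace.}
Let $W$ be the span of the right singular vectors of $\I-G^\top$ with singular value less than $1/2$. Every unit vector $x\in W$ has $\norm{G^\top x}>1/2$, so $\dim W\le4\norm G_{\mathrm F}^2\le48a$. Also $\norm{\Pi_{W^\perp}x}\le2\norm{(\I-G^\top)x}$ for all $x$. The Sudakov--Fernique inequality and \eqref{eq:lin} give $w(Z/W)\le28m\rho\sqrt a$. By Sudakov's inequality,
\[
 H\big((L\cap RB)/W,\,3t\big)\le H(Z/W,t)\lesssim\frac{m^2\rho^2a}{t^2}=m^2\,\frac{r^2a+rR\sqrt{ab}}{t^2}.
\]
Finally, the intersection of $L$ with any ball of radius $R$ lies in a translate of $(L-L)\cap2RB=2(L\cap RB)$. Hence $H(L/W,6t)\le H(L,R)+H((L\cap RB)/W,3t)$, which proves the lemma. \qed

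\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

If $D=0$, then $H(T,\eps)=0$ by \eqref{eq:doubling}, and $V=\{0\}$ works. So assume $D>0$, and rescale so that $8\eps=1$.

\paragraph{Step 1: symmetrization.}
Covering each factor with \eqref{eq:doubling} shows that $D(T\times T,2\eps)\le4D$. Put $L=(T-T)/2$ and $h=20D$. Every orthogonal projection $\Pi L$ is the image of $T\times T$ under a linear map of norm at most one. Lemma~\ref{lem:contraction} therefore gives
\begin{equation}\label{eq:allproj}
 D(\Pi L,v)\le h\qquad\text{for every orthogonal projection $\Pi$ and every $v\ge1$.}
\end{equation}
For a subspace $V$ and $s\ge1$, call the pair $(V,s)$ \emph{good} if
\[
 H(L/V,us)\le h/u\qquad\text{for all }u\ge1 .
\]
A good pair stays good when $s$ is increased. It also satisfies
\begin{equation}\label{eq:profile}
 H(L/V,v)\le2hs/v\qquad\text{for all }v\ge1 .
\end{equation}
This is clear for $v\ge s$. For $v<s$, \eqref{eq:doubling} and \eqref{eq:allproj} bound the left side by $h(2+\log_2(s/v))\le2hs/v$.

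\paragraph{Step 2: halving the scale.}
\emph{There are absolute constants $s_0\ge2$ and $C_1$ such that, if $(V,s)$ is good and $s\ge s_0$, then $(V',s/2)$ is good for some $V'$ with $\dim V'\le\dim V+C_1h$.}

Let $\kappa\ge2$ be a constant to be fixed below, and let $s_0=16\kappa^4$. For each integer $j\ge0$, apply Lemma~\ref{lem:linear} to $L/V$ with
\[
 t=2^{j-4}s,\quad R=\kappa t,\quad r=t/\kappa^4\ge1,\quad b=2hs/t=2^{5-j}h,\quad a=\kappa^4b .
\]
The hypotheses hold by \eqref{eq:profile}, which also gives $H(L/V,R)\le b/\kappa$. We obtain a subspace $W_j$ with $\dim W_j\le48\kappa^42^{5-j}h$ and
\[
 H\big(L/(V+W_j),\,2^{j}s/2\big)\le b\,\Big[\kappa^{-1}+C\log^2(2\kappa^5)\big(\kappa^{-4}+\kappa^{-1}\big)\Big].
\]
Fix $\kappa$ so large that the bracket is at most $1/64$. The right side is then at most $2^{-j-1}h$. Let $V'=V+\sum_jW_j$. For $u\in[2^j,2^{j+1}]$ we have $H(L/V',us/2)\le2^{-j-1}h\le h/u$. The dimensions of the $W_j$ sum to $O(h)$, as required.

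\paragraph{Step 3: pruning the subspace.}
\emph{If $(V,s)$ is good and $\dim V\le\lambda h$ with $\lambda\ge1$, then $(V',\,2s+8C_P^2\lambda^2)$ is good for some $V'$ with $\dim V'\le5h$.}

Let $Q=\Pi_VL$, let $E$ be its Pisier ellipsoid, and put $\mu=C_P\lambda$. By \eqref{eq:pisier},
\[
 \log N(E,\mu Q)\le h,\qquad \log N(Q,\mu uE)\le h/u\quad\text{for all }u\ge1 .
\]
Let $V'\subset V$ be spanned by the principal semi-axes of $E$ that are longer than $4\mu$, and let $m=\dim V'$. The ball $4\mu B\cap V'$ lies in $E$. By a volume comparison, it contains a $2\mu$-separated set of $2^m$ points. One translate of $\mu Q$ contains at least $2^me^{-h}$ of them. After translating and rescaling, $Q$ contains a $2$-separated set of that size inside a ball of radius $4$. By \eqref{eq:doubling} and \eqref{eq:allproj}, such a set has at most $e^{2h}$ points. Hence $m\le3h/\log2\le5h$.

Since $E/V'\subset4\mu B$, we have $H(Q/V',4\mu^2u)\le h/u$. Moreover $L/V'\subset Q/V'+L/V$. Thus
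\[
 H\big(L/V',(s+4\mu^2)u\big)\le2h/u\qquad\text{for all }u\ge1,
\]
and replacing $u$ by $2u$ proves the claim.

\paragraph{Step 4: closing the cycle.}
Let $\mathcal S$ be the set of $s\ge s_0$ for which there is a good pair $(V,s)$ with $\dim V\le5h$. It is nonempty, since $(\{0\},s)$ is good as soon as $L\subset sB$. Given $s\in\mathcal S$, apply Step 2 exactly $\lfloor\log_2(s/s_0)\rfloor$ times. This gives a good pair with scale at most $2s_0$ and dimension at most $(5+C_1\log_2s)h$. By Step 3,
\[
 4s_0+8C_P^2(5+C_1\log_2s)^2\in\mathcal S .
\]
This number is at most $s/2$ whenever $s$ exceeds an absolute constant $s_1$. Hence $\mathcal S$ has an element that is at most $s_1$. Put $k=2s_1h$. By \eqref{eq:profile}, there is a subspace $V_0$ with
\begin{equation}\label{eq:stageone}
 \dim V_0\le5h,\qquad H(L/V_0,v)\le k/v\quad\text{for all }v\ge1 .
\end{equation}

\paragraph{Step 5: improving the decay.}
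For an absolute constant $\Lambda\ge2^{15}$ to be fixed below, define
\[
 \varphi_i(j):=k\max\big\{2^{-i-j},\ \Lambda j^74^{-j}\big\},\qquad i\ge0,\ j\ge1 .
\]
We construct subspaces $V_0\subset V_1\subset\cdots$ such that $H(L/V_i,2^j)\le\varphi_i(j)$ for all integers $j\ge1$. The case $i=0$ is \eqref{eq:stageone}.

Suppose $V_i$ is given. If $j\le\max\{i,15\}$, then $\varphi_{i+1}(j)=\varphi_i(j)$, and nothing needs to be done. For each larger $j$, apply Lemma~\ref{lem:linear} to $L/V_i$ with
\[
 t=2^{j-3},\quad R=2^{j+2},\quad r=j^3\le t,\quad a=k/j^3,\quad b=\varphi_i(j-3).
\]
The hypotheses hold by \eqref{eq:stageone} and by induction. Call the resulting subspace $W_{ij}$, and write $\varphi=\varphi_{i+1}(j)$. We have $\varphi_i(j)\le2\varphi$, and $\varphi_i(l+1)\le\varphi_i(l)/2$ for $l\ge15$. Therefore
\[
 H(L/V_i,R)\le\frac\varphi2,\qquad b\le128\varphi,\qquad
 \frac{r^2a}{t^2}=64kj^34^{-j}\le\frac{64\varphi}{\Lambda j^4}.
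\]
Also $\log(2R/r)\lesssim j$, and $rR\sqrt{ab}/t^2=32\sqrt{b\cdot r^2a/t^2}\lesssim\varphi/(\sqrt\Lambda\,j^2)$. So Lemma~\ref{lem:linear} gives
\[
 H\big(L/(V_i+W_{ij}),2^j\big)\le\frac\varphi2+\frac{C\varphi}{\sqrt\Lambda}\le\varphi ,
\]
once $\Lambda$ is large enough. Setting $V_{i+1}=V_i+\sum_jW_{ij}$ completes the induction.

Let $V=\bigcup_iV_i$. The index $j$ is used only in the rounds $i<j$, so
\[
 \dim V\le5h+\sum_{j\ge1}j\cdot\frac{48k}{j^3}\lesssim D,
 \qquad H(L/V,2^j)\le\Lambda k\,j^74^{-j}\quad(j\ge1).
\]
The set $T$ lies in a translate of $2L$, and $8\eps=1$. Hence $H(T/V,2^{j+4}\eps)\lesssim Dj^74^{-j}$, which gives \eqref{eq:main} for $t\ge32$. For $4\le t\le32$, inequality \eqref{eq:doubling} and Lemma~\ref{lem:contraction} give
\[
 H(T/V,t\eps)\le H(T/V,32\eps)+3D(T/V,4\eps)\lesssim D .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

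We use the following standard form of Fano's method.

\begin{lemma}\label{lem:fano}
If $T$ contains a $4\sqrt{\mm(T)}$-separated set of $J$ points inside a ball of radius $R$, then $\log J\le3R^2$.
\end{lemma}

\begin{proof}
Assume $J\ge2$, and draw $\theta$ uniformly from these points. Rounding a nearly minimax estimator to the nearest point identifies $\theta$ with error probability at most $1/4$, by Markov's inequality. Let $h_2$ denote binary entropy. By Fano's inequality, the mutual information between $\theta$ and $\theta+\xi$ is at least $\log J-h_2(1/4)-\frac14\log(J-1)\ge\frac16\log J$. Comparing with the Gaussian centred at the centre of the ball shows that it is at most $R^2/2$.
\end{proof}

\paragraph{Upper bound.}
Let $S\subset V^\perp$ be the centres of a smallest cover of $T/V$ by balls of radius $r$. Fix $\theta\in T$, put $u=\Pi_{V^\perp}\theta$, and choose $s^\star\in S$ with $\norm{s^\star-u}\le r$. The point $\widehat s$ selected by the estimator satisfies
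\[
 \tfrac12\norm{\widehat s-u}^2\le r^2-2\inner\xi{s^\star-u}+2\Big(\inner\xi{\widehat s-u}-\tfrac14\norm{\widehat s-u}^2\Big).
\]
Take expectations, use \eqref{eq:max}, and note that $\EE\norm{\Pi_V\xi}^2=\dim V$. This gives
\begin{equation}\label{eq:risk}
 \EE\norm{\widehat\theta_{V,S}-\theta}^2\le\dim V+8H(T/V,r)+2r^2 .
\end{equation}

\paragraph{Lower bound.}
The theorem is trivial if $T$ is a point. Otherwise $\eps:=4\sqrt{\mm(T)}$ is positive, and Lemma~\ref{lem:fano} gives $D(T,\eps)\le12\eps^2$. Let $V$ be the subspace from Theorem~\ref{thm:main} at this scale. With $r=4\eps$, all three terms in \eqref{eq:minimax} are $O(\mm(T))$, which proves \eqref{eq:minimax}. Taking $r=t\eps$ in \eqref{eq:risk} and using \eqref{eq:main} proves the second assertion. \qed

For later use, note that Theorem~\ref{thm:main} and \eqref{eq:risk} also recover the upper bound of \cite{Ney23} in the form
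\begin{equation}\label{eq:local}
 \mm(T)\lesssim D(T,\eps)+\eps^2\qquad\text{for every }\eps>0 .
\end{equation}

\subsection{Proofs of Corollaries \ref{cor:calculus}, \ref{cor:width} and \ref{cor:ball}}\label{app:cor}

\paragraph{Corollary \ref{cor:calculus}.}
By \eqref{eq:minimax}, $\mm(T)$ is of the order of the infimum of $\dim V+\log|S|+r^2$ over all inclusions $T\subset V+S+rB$. Such an inclusion implies $AT\subset AV+AS+rB$. For a Minkowski sum, add the inclusions of the summands. The dimension, the logarithm of the cardinality and the radius are then at most the respective sums. For the last statement, $\X_1^\top\X_1\preceq\X_2^\top\X_2$ implies $\X_1=A\X_2$ for some $A$ of norm at most one. \qed

\paragraph{Corollary \ref{cor:width}.}
If $T\subset V+U+rB$, Sudakov's inequality gives $H(T/V,r+s)\lesssim w(U)^2/s^2$ for all $s>0$. Optimizing over $s$ in \eqref{eq:minimax} proves the first inequality.

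For the second, take $\eps=4\sqrt{\mm(T)}$ and $V$ as in Appendix~\ref{app:minimax}, so that $D=D(T,\eps)\le12\eps^2$. Let $U$ be a maximal $8\eps$-separated subset of $T/V$. Then $T\subset V+U+8\eps B$ and $\log|U|\le H(T/V,4\eps)\lesssim D$. An entropy smaller than $\log2$ is zero, so \eqref{eq:main} gives $H(U,t\eps)=0$ for $t\ge C(1+D)$. By Dudley's inequality,
\[
 w(U)\lesssim\eps\sqrt D\,\Big(1+\int_4^{C(1+D)}\frac{\log^{7/2}t}{t}\,dt\Big)\lesssim\mm(T)\log^{9/2}\big(2+\mm(T)\big).
\]
The terms $\dim V$ and $(8\eps)^2$ are $O(\mm(T))$. \qed

\paragraph{Corollary \ref{cor:ball}.}
Write $D=D(T,\eps)$. Take $V$ from Theorem~\ref{thm:main}, and let $E$ be the Pisier ellipsoid of $Q=\Pi_V(T-T)$. Let $V'$ be spanned by the semi-axes of $E$ longer than $\delta:=\eps/(4t)$, and put $m=\dim V'$. By \eqref{eq:pisier} with $u=t^2$, we have $H(Q/V',t\eps/4)\lesssim D/t^2$. The set $T/V'$ lies in a translate of $Q/V'+T/V$. So \eqref{eq:easy} and \eqref{eq:main} give
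\[
 D(T,t\eps)\le3m+H(T/V',t\eps/2)\le3m+C'D\,t^{-2}\log^7t .
\]
If $C\ge2C'$, it follows that $m\ge D(T,t\eps)/6\gtrsim D/t^2$ and $m\ge1$. Take $F_0$ from \eqref{eq:pisier2} with $j=\lceil m/2\rceil$, and let $F=V'\cap F_0^\perp$. Then $\dim F\ge m/2$, and
\[
 \delta(B\cap F)\subset\Pi_FE\subset C''t^2\,\Pi_FQ=C''t^2\,\Pi_F(T-T),
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Let $n=\lambda k$. By Maurey's argument, every point of $T$ is within distance $1$ of an average of $k$ vertices. Hence
\[
 D\le H(T,1)\le\log\binom{2n+k}{k}\le k\log\big(e(2\lambda+1)\big).
\]
Choose $\lambda$ with $C_0\log(e(2\lambda+1))\le\lambda/2$, so that $\dim V\le n/2$. Suppose that $J$ balls of radius $t=\sqrt k/2$ cover $T/V$. Then every basis vector lies within $1/2$ of the span of $V$ and the $J$ centres. As in Remark~\ref{rem:convex}, this forces $n/2+J\ge3n/4$. So $H(T/V,t)\ge\log(n/4)\ge2\log t$, while $D/t^2\lesssim_{C_0}1$. \qed

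\subsection{Proof of Theorem \ref{thm:gaussian}}\label{app:gaussian}

Write $\Delta=K-K$, $\rho=\rho_n(K)$ and $m=\mm(\sqrt nK)>0$. We must show that $\mm(\X K)\asymp n\wedge(m+n\rho^2)$. The function $r\mapsto w(\Delta\cap rB)/r$ is continuous and non-increasing. The Chevet--Gordon inequalities \cite{Gor85} state that, for compact $U\subset rB$,
\[
 \EE\max_{x\in U}\norm{\X x}\le w(U)+r\sqrt n,\qquad
 \EE\min_{\norm u=1}\max_{x\in U}\inner u{\X x}\ge w(U)-r\sqrt n .
\]
Both random variables are $r$-Lipschitz functions of $\X$. Each is therefore within $r\sqrt n$ of its mean with probability at least $1-2e^{-n/2}$.

\paragraph{Upper bound.}
Let $\eps=4\sqrt m\vee\sqrt n\rho$ and $r=2\eps/\sqrt n>\rho$. With the probability above, $\norm{\X x}\le6r\sqrt n$ on $\Delta\cap rB$. On this event, $A=\X/(6\sqrt n)$ satisfies the hypothesis of Lemma~\ref{lem:contraction} for the set $\sqrt nK$. Together with Lemma~\ref{lem:fano}, this gives
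\[
 D(\X K,24\eps)\le5D(\sqrt nK,\eps)\le60\eps^2 .
\]
By \eqref{eq:local}, $\mm(\X K)\lesssim m+n\rho^2$. The estimator $\widehat\theta=y$ shows that $\mm(\X K)\le n$.

\paragraph{Lower bound by $n\wedge n\rho^2$.}
If $\rho>0$, then $w(\Delta\cap\rho B)=4\sqrt n\rho$. So, with the probability above, the support function of $\X\Delta$ is at least $2\sqrt n\rho$ on the unit sphere. This means $\X\Delta\supset2\sqrt n\rho B$. A ball of radius $R$ in $\RR^n$ has minimax risk of order $n\wedge R^2$. By Corollary~\ref{cor:calculus}, $\mm(\X K)\gtrsim\mm(\X\Delta)\gtrsim n\wedge n\rho^2$.

\paragraph{Lower bound by $n\wedge m$.}
Let $\eps^2=c_0(m\wedge n)$. By \eqref{eq:local}, there is an absolute $c_1>0$ such that $D(\sqrt nK,\eps)\ge c_1m$ for all sufficiently small $c_0$. For any $c_2\in(0,c_1]$, the set $\sqrt nK$ therefore contains an $\eps$-separated set of $J=\lceil e^{c_2(m\wedge n)}\rceil$ points inside a ball of radius $2\eps$.

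Fix $c_2$ small enough. By $\chi^2$ tail bounds and a union bound over pairs, with probability at least $1-Ce^{-cn}$ the map $\X/\sqrt n$ changes all distances between these points by a factor of at most two. Then $\X K$ contains an $\eps/2$-separated set of $J$ points inside a ball of radius $8\eps$. If $\mm(\X K)\le\eps^2/64$, Lemma~\ref{lem:fano} would give $c_2(m\wedge n)\le192\eps^2$, which is false once $c_0<c_2/192$. Hence $\mm(\X K)\gtrsim m\wedge n$. A union bound over the three events completes the proof. \qed

\end{document}
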